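# Decoding and Re-encoding Is a Nearly Optimal Refresh for Quantum Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum memory alternates between noise and a refresh operation. The simplest refresh decodes a code and encodes it again, but a general one may postpone correction, change codes, or consult a record of past measurements. We ask how much longer such a memory can last. We assume that the same finite-dimensional noise channel acts independently in every cycle, and place no limit on the complexity of the refresh. If any memory keeps $k$ qubits for $L$ cycles with entanglement fidelity $F$, we prove that a single use of the noise admits a code on $k-O(\log\frac{k}{\delta F})$ qubits with error at most $(1+\delta)(1-F^{1/L})$, for any $0<\delta\le 1/2$. The number of qubits lost depends neither on $L$ nor on the size of the memory. If the total error is $\epsilon\le 10^{-6}4^{-k}$, no qubit need be lost, and there is a code with error at most $2\epsilon/L$. Noiseless decoding and re-encoding is therefore optimal up to these losses. In particular, under i.i.d. noise, the exponent of the optimal lifetime equals the reliability function of the channel at all but countably many positive rates.

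## I. Introduction

A quantum memory is judged both by how much it holds and by how long it holds it. Nayak, Chitambar, and Varshney [1], following Taylor's classical theory [2], model a memory as a repeated cycle of waiting and refreshing. Their basic converse keeps the noise of one cycle and absorbs all later cycles into the decoder, so it does not depend on the storage time. They also show that a stable memory of positive rate must restore its state in every cycle, which they call complete entropy dissipation. That conclusion assumes unitary covariance and two further conditions on the noise [1, Lemma 5].

These two arguments suggest a question. Suppose the best code for one cycle of noise has error $\epsilon^*$. Decoding and re-encoding it gives a lifetime of order $1/\epsilon^*$. *Can a memory that does not restore its state last much longer?* For one classical bit it cannot, because Dobrushin's contraction coefficient is submultiplicative [3]. For quantum information, we know of no earlier statement of this kind.

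Classical cascades with finite processing at each node were studied by Niesen, Fragouli, and Tuninetti [4]. Fawzi, Müller-Hermes, and Shayeghi [5] proved that $n$ qubits under non-unitary i.i.d. noise have lifetime $2^{O(n)}$. For erasure noise, Bharti, Haug, and Tanggara [6] found the spacetime cost of storage up to constant factors; see [7] for noisy recovery. These results leave the constant in the lifetime exponent undetermined. Fawzi, Rahaman, and Taheri [8] treated infinite storage times, observed that decoding and re-encoding is optimal at zero error, and suggested studying finite times. Kitaev [9] showed that an almost idempotent channel is close to a decoder followed by an encoder, with a dimension-independent error. His theorem does not give an error that falls with the number of cycles.

Here we show that any memory can be converted into a code for one cycle whose error is essentially the memory's error *per cycle* (Theorems 2 and 3). The conversion holds for every finite-dimensional channel and, at fixed fidelity, costs only logarithmically many logical qubits. Repeating the code gives a memory that dissipates entropy completely.

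Averaging does not suffice for this. It finds a cycle in which little is lost, but the state entering that cycle may already be damaged by a constant amount. A random subcode reduces the damage, as in decoupling proofs [10], but reducing it to $1/L$ in this way costs of order $\log L$ qubits. For exponential lifetimes this is a loss of rate. We instead bisect the storage interval repeatedly and repair the decoder at the midpoint by a block Gram–Schmidt step, which discards no qubits.

Section II gives the definitions, and Section III recasts a memory as a monotone family of operators. Sections IV and V contain the achievability and converse results. Section VI derives the lifetime exponent and a finite-blocklength bound, Section VII compares bounds at low noise, and Section VIII concludes.

## II. Reliable Memories

All Hilbert spaces are finite-dimensional, and $\log$ has base 2. The logical space $\mathsf K$ has dimension $K=2^k$, and $\Omega$ is the maximally entangled state of $\mathsf K$ with a reference. A channel $\Lambda$ on $\mathsf K$ with Kraus operators $\Lambda_i$ has entanglement fidelity
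$$F_e(\Lambda)=\langle\Omega|(\mathrm{id}\otimes\Lambda)(\Omega)|\Omega\rangle=\sum_i|\mathrm{Tr}\,\Lambda_i|^2/K^2,$$
and its *error* is $1-F_e(\Lambda)$. The noise $\mathcal N$ is an arbitrary channel acting on the whole quantum register.

**Definition 1.** A $k$-qubit, $L$-cycle *memory* is a channel on $\mathsf K$ of the form
$$\mathcal D\circ\tilde{\mathcal N}\circ\mathcal R_{L-1}\circ\tilde{\mathcal N}\circ\cdots\circ\mathcal R_1\circ\tilde{\mathcal N}\circ\mathcal E,\qquad \tilde{\mathcal N}=\mathcal N\otimes\mathcal C .$$
Here $\mathcal E$, $\mathcal D$, and the refresh maps $\mathcal R_t$ are arbitrary channels, and $\mathcal C$ is a noiseless classical register of any finite size. The infimum of the error over all such memories is $\epsilon_L(\mathcal N,k)$. The *lifetime* is
$$L^*(\mathcal N,k,\epsilon)=\sup\{L:\epsilon_L(\mathcal N,k)\le\epsilon\},\qquad \sup\emptyset=0.$$

**Definition 2.** A $k$-qubit *code* is a pair of channels $(\mathcal E,\mathcal D)$ for one use of $\mathcal N$, with no classical register. The least error of $\mathcal D\circ\mathcal N\circ\mathcal E$ is $\epsilon^*(\mathcal N,k)$. The code is *$(k,\epsilon)$-repeatable* if $\mathcal E$ is isometric and $\mathcal D\circ\mathcal N\circ\mathcal E$ has a Kraus operator $G\ge\sqrt{1-\epsilon}\,\mathbb 1$.

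With a repeatable code, the fixed refresh $\mathcal R=\mathcal E\circ\mathcal D$ restores every encoded state with fidelity at least $1-\epsilon$, even if the state is entangled with a reference. This is complete entropy dissipation in the sense of [1], to accuracy $\epsilon$. After $L$ cycles the memory has the Kraus operator $G^L$, so its worst-case fidelity is at least $(1-\epsilon)^L$.

**Remark 1.** A refresh whose gates fail independently is still a channel, so our converses apply to it. The criterion in [1] is fidelity at least $1-\epsilon$ on every input. Since the average fidelity equals $(KF_e+1)/(K+1)$ [11], this implies error at most $(1+2^{-k})\epsilon$ in our sense.

## III. System Model

For an operator $X$ on $\mathsf K\otimes\mathsf J$, write $\bar X=\mathrm{Tr}_{\mathsf K}X/K$. We omit identity factors. Averaging $X$ over conjugation by the $K^2$ Pauli operators on $\mathsf K$ gives $\bar X$, so
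$$X\le K^2\bar X\qquad\text{for }X\ge0. \tag{1}$$

Fix a memory and put $\mathcal R_L=\mathrm{id}$. Let $V_t:\mathsf M_{t-1}\to\mathsf E_t\otimes\mathsf M_t$ be the dilation of $\mathcal R_t\circ\tilde{\mathcal N}$ obtained by composing Stinespring isometries of $\mathcal N$, $\mathcal C$, and $\mathcal R_t$. For $\mathcal C$ we use $|x\rangle\mapsto|x\rangle|x\rangle$.

**Definition 3.** A $k$-qubit *reader* at time $b$ is a contraction $D_b:\mathsf M_b\to\mathsf K\otimes\mathsf J_b$, for some space $\mathsf J_b$. For $t<b$, put $\mathsf J_t=\mathsf E_{t+1}\otimes\mathsf J_{t+1}$ and $D_t=D_{t+1}V_{t+1}$. For $t\le b$, define
$$B_t=D_tD_t^\dagger,\qquad A_t=\mathbb 1-B_t\qquad\text{on }\mathsf K\otimes\mathsf J_t .$$
The interval $[a,b]$ is *$(k,\epsilon)$-readable* if some such reader has $\lambda_{\min}(\bar A_a)\le\epsilon$.

Each $D_t$ is itself a reader at time $t$. Since $V_tV_t^\dagger\le\mathbb 1$, we have
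$$\mathbb 1\ge A_a\ge A_{a+1}\ge\cdots\ge A_b\ge0 .$$
Readers can be modified as follows. If $Y:\mathsf K'\otimes\mathsf J_s\to\mathsf K\otimes\mathsf J_s$ satisfies $Y^\dagger B_sY\le\mathbb 1$, then $Y^\dagger D_s$ is a reader at time $s$, with
$$B'_t=Y^\dagger B_tY\qquad(t\le s). \tag{2}$$

**Lemma 1.** *If the memory has entanglement fidelity at least $F$, then $[0,L]$ is $(k,1-F)$-readable.*

*Proof.* Let $D_L$ be a Stinespring isometry of $\mathcal D$, and put $\Gamma=(\langle\Omega|\otimes\mathbb 1_{\mathsf J_0})(\mathbb 1\otimes D_0)$. The fidelity is $\mathrm{Tr}\,\Gamma\omega\Gamma^\dagger$ for the state $\omega=(\mathrm{id}\otimes\mathcal E)(\Omega)$. It is therefore at most $\|\Gamma\Gamma^\dagger\|=\|\bar B_0\|$. ∎

## IV. Lower Bounds (Achievability)

The next lemma turns one readable cycle into a code. It removes the classical register, makes the encoder isometric, and passes to a subspace. These reductions follow Barnum, Knill, and Nielsen [12].

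**Lemma 2.** *Suppose an interval $[t-1,t]$ is $(k,\epsilon)$-readable.*

*(a) If $0<\eta\le1$, $(1+\eta)\epsilon<1$, and $1\le k'\le k-\log(2/\eta)$, then $\mathcal N$ has a $(k',(1+\eta)\epsilon)$-repeatable code.*

*(b) If $K\epsilon<1$, then $\epsilon^*(\mathcal N,k)\le(1+K\epsilon)\epsilon$.*

*Proof.* Absorb the dilation of $\mathcal R_t$ into the reader, and write the result as $\sum_xD^x\otimes\langle x|$, where $x$ is the classical value. If $V$ dilates $\mathcal N$, then
$$B_{t-1}=\sum_x|x\rangle\langle x|\otimes D^xVV^\dagger D^{x\dagger}.$$
Hence there are a value $x$ and a unit vector $v$ for which the contraction $\Gamma=(\mathbb 1_{\mathsf K}\otimes\langle v|)D^xV$ has $\mathrm{Tr}\,\Gamma\Gamma^\dagger\ge(1-\epsilon)K$.

Put $G=(\Gamma\Gamma^\dagger)^{1/2}$, and let $\mathsf K'$ be spanned by eigenvectors of $G$ with positive eigenvalues. Encode $\mathsf K'$ by the isometry $U=\Gamma^\dagger G^{-1}|_{\mathsf K'}$. To decode, apply $D^x$, project onto $\mathsf K'$, and discard the other output; complete this map to a channel in any way. In a basis of the discarded systems that contains $v$, one Kraus operator of the resulting channel is $\Gamma U=G|_{\mathsf K'}$.

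The eigenvalues $y_i\in[0,1]$ of $\mathbb 1-G^2$ have mean at most $\epsilon$. By Markov's inequality, at least $\eta K/2$ of them are at most $(1+\eta)\epsilon$, which gives (a). For (b), every $y_i\le K\epsilon<1$, so we may take $\mathsf K'=\mathsf K$. The inequality $\sqrt{1-y}\ge1-y(1+y)/2$ then gives $(\mathrm{Tr}\,G/K)^2\ge1-(1+K\epsilon)\epsilon$. ∎

Lemmas 1 and 2 do not require $K$ to be a power of two. The following standard bound is the one our converses will nearly match.

**Theorem 1.** *For every $\mathcal N$, $k$, and $L$, we have $\epsilon_L(\mathcal N,k)\le1-(1-\epsilon^*(\mathcal N,k))^L$.*

*Proof.* Decode and re-encode an optimal code in every cycle, conjugating each round by an independent uniform logical Pauli operator. On average, each round is a Pauli channel with identity weight $1-\epsilon^*$. The mean fidelity is thus at least $(1-\epsilon^*)^L$, and some choice of the Pauli operators does at least as well. ∎

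## V. Upper Bounds (Converse)

Our task is to pass from a long readable interval to a readable interval of length one, with a proportionally smaller error.

### A. Splitting an interval

Given a reader on $[a,b]$, a *penalty* is a family of operators $W_t$ on $\mathsf J_t$ with $W_a\ge\cdots\ge W_b\ge0$. We write
$$Z_t=\bar A_t+W_t,\qquad z_t=\lambda_{\min}(Z_t).$$
The interval $[t,b]$ is then $(k,z_t)$-readable. The penalty will be zero until Section V C.

**Lemma 3.** *Let $a<s<b$, $\theta>0$, and $0<\gamma\le1/48$. Let $Q$ be the spectral projector of $Z_s$ for $[0,\theta]$, and suppose $\|QA_sQ\|\le\gamma^2$. Put $\hat A=QA_sQ+Q^\perp A_sQ^\perp$. Then there are a $k$-qubit reader at time $s$ and a penalty such that, for $a\le t\le s$,*
$$A'_s\le(1+\gamma)\hat A,\qquad A'_t-A'_s\le(1+\gamma)(A_t-A_s)+4\gamma\hat A, \tag{3}$$
$$\pm(Z'_t-Z_t+QZ_s)\le5\gamma Z_t. \tag{4}$$
*The new penalty is zero if the old one is. If also $z_a\le\epsilon\le\gamma\theta$, then*
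$$z'_a+z_s\le(1+6\gamma)\epsilon. \tag{5}$$

*Proof.* Write $A_s$ in blocks $A_{ij}$ with respect to $(Q,Q^\perp)$, and let $C=\mathbb 1-A_{11}\ge1-\gamma^2$ on the first block. Define
$$Y=\begin{pmatrix}C^{-1/2}&C^{-1}A_{12}\\0&\mathbb 1\end{pmatrix}.$$
Multiplying out gives
$$A'_s=\mathbb 1-Y^\dagger B_sY=0\oplus\left(A_{22}+A_{21}C^{-1}A_{12}\right)\ge0,$$
so (2) defines a reader. Since $\|A_s^{1/2}QA_s^{1/2}\|\le\gamma^2$, we have $A_{21}A_{12}\le\gamma^2A_{22}$. Hence
$$0\le A'_s-A_{22}\le\gamma\hat A. \tag{6}$$

Let $X=Y-\mathbb 1$. Using $0\le C^{-1/2}-\mathbb 1\le A_{11}$, where the operators commute, we get
$$X^\dagger X\le2A_{11}^2+2A_{21}C^{-2}A_{12}\le3\gamma^2\hat A .$$
Put $\Delta=A_t-A_s$, so that $0\le\Delta\le\mathbb 1$ and $A'_t-A'_s=Y^\dagger\Delta Y$. The inequality $\pm(X^\dagger\Delta+\Delta X)\le\gamma\Delta+\gamma^{-1}X^\dagger\Delta X$ yields
$$\pm(Y^\dagger\Delta Y-\Delta)\le\gamma\Delta+(1+\gamma^{-1})X^\dagger X\le\gamma\Delta+4\gamma\hat A. \tag{7}$$
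Equations (6) and (7) give (3), and also
$$\pm(A'_t-\Delta-A_{22})\le5\gamma(\Delta+\hat A). \tag{8}$$

Take the penalty $W'_t=W_t-W_s+Q^\perp W_sQ^\perp$. The projector $Q$ acts only on $\mathsf J_s$ and commutes with $Z_s$. Therefore
$$\bar\Delta+\overline{A_{22}}+W'_t=Z_t-QZ_s,\qquad \bar\Delta+\overline{\hat A}\le(Z_t-Z_s)+Z_s=Z_t .$$
The normalized partial trace of (8) now gives (4).

Finally, let $v$ be a unit eigenvector of $Z_a$ with eigenvalue $z_a$. From $\theta Q^\perp\le Z_s\le Z_a$ we get $\langle v|Q^\perp|v\rangle\le\gamma$ and $z_s\le\epsilon$. Thus $\langle v|QZ_s|v\rangle\ge(1-\gamma)z_s\ge z_s-\gamma\epsilon$. Evaluating (4) at $t=a$ on $v$ proves (5). ∎

To *bisect* an interval of length $\ell=b-a\ge2$, we take $s=a+\lceil\ell/2\rceil$. Each half has between $1/3$ and $2/3$ of the length. Equip the left half with the new reader and penalty, and the right half with the old ones. By (5), one half, of length $\ell'$, has initial value $z$ at most
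$$\epsilon'=(1+6\gamma)\frac{\ell'}{\ell}\,\epsilon\le\frac34\,\epsilon. \tag{9}$$

### B. Memories with small total error

When the error is small compared with $K^{-2}$, inequality (1) supplies the hypothesis of Lemma 3.

**Lemma 4.** *If $[a,b]$ is $(k,\epsilon)$-readable and $0<\gamma=(4^k\epsilon)^{1/3}\le1/48$, then some interval of length one is $(k,e^{66\gamma}\epsilon/(b-a))$-readable.*

*Proof.* Use the zero penalty and $\theta=\gamma^2/K^2$. Then $\|QA_sQ\|\le\gamma^2$ by (1), and $\epsilon=\gamma\theta$. Pass to the half given by (9), and repeat with $\gamma$ and $\theta$ recomputed. Each step multiplies $\gamma$ by at most $(3/4)^{1/3}$, so its values sum to less than $11$ times the first. The error per unit length therefore grows by a factor of at most $e^{66\gamma}$. ∎

**Theorem 2.** *Suppose a $k$-qubit, $L$-cycle memory has error at most $\epsilon$, where $k\ge1$ and $0<\epsilon\le10^{-6}4^{-k}$. Then*
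$$\epsilon^*(\mathcal N,k)\le e^{67(4^k\epsilon)^{1/3}}\,\frac{\epsilon}{L}\le\frac{2\epsilon}{L}.$$

*Proof.* Apply Lemmas 1, 4, and 2(b), with $\gamma=(4^k\epsilon)^{1/3}\le1/100$. The last of these contributes a factor of at most $1+2K\epsilon\le e^\gamma$, and $e^{0.67}<2$. ∎

### C. Memories with arbitrary error

For large $k$, the factor $K^2$ in (1) is too costly. We replace it by a polynomial in $k$ by passing to a random subcode.

For a power of two $r\le K$, write $\mathsf K=\mathbb C^r\otimes\mathsf K'$. Let $\pi_1,\dots,\pi_r$ be independent uniform Pauli operators on $\mathsf K'$, each with a uniform sign. Define the isometry
$$P=r^{-1/2}\sum_{i=1}^r|i\rangle\otimes\pi_i .$$
An operator $X$ with blocks $X_{ij}$ compresses to $X^P=P^\dagger XP=r^{-1}\sum_{i,j}\pi_iX_{ij}\pi_j$, and $\mathbb E X^P=\bar X$. Moreover,
$$\mathbb E(X^P-\bar X)^2\le3/r\qquad\text{for }0\le X\le\mathbb 1. \tag{10}$$
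To see this, expand $r(X^P-\bar X)$ into the centered diagonal terms and the Hermitian terms indexed by pairs $\{i,j\}$. Products of distinct terms have mean zero, by independence or by a sign flip. The diagonal terms contribute at most $r$ to the mean square. The pairs contribute at most $2\,\mathbb E\sum_j\pi_j(X^2)_{jj}\pi_j\le2r$.

The first use of $P$ gives a coarse bound, with an additive error.

**Lemma 5.** *Given a $k$-qubit reader at time $b$, put $\lambda_t=\|\bar B_t\|$ and assume $\lambda_b>0$. Then $[a,b]$ is readable on $k-\log r$ qubits with error*
$$1-\frac{\lambda_a}{\lambda_b}+\frac{5r^{-1/3}}{\lambda_b}.$$

*Proof.* Put
$$\beta=r^{-1/3},\quad G=\bar B_b+\beta,\quad C=B_b^P+\beta,\quad \Gamma=G^{-1/2}CG^{-1/2},\quad Y=G^{-1/2}\Gamma^{-1/2}.$$
Since $Y^\dagger CY=\mathbb 1$, the map $PY$ defines a reader by (2).

Let $v$ be a top unit eigenvector of $\bar B_a$. Put $\psi=\Omega'\otimes v$, with $\Omega'$ maximally entangled on $\mathsf K'$, and $\psi'=G^{1/2}\psi=\Omega'\otimes G^{1/2}v$. Then $\|\psi'\|^2\le\lambda_b+\beta$, and
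$$x:=\|C^{1/2}(Y\psi'-\psi)\|=\|(\mathbb 1-\Gamma^{1/2})\psi'\|\le\|(\mathbb 1-\Gamma)\psi'\|\le\beta^{-1/2}\|(B_b^P-\bar B_b)\psi\| .$$
By (10), $\mathbb Ex\le\sqrt3\,\beta$. Because $B_a^P\le C$ and $B_a^P\le\mathbb 1$, the triangle inequality gives
$$\langle\psi'|Y^\dagger B_a^PY|\psi'\rangle\ge\langle\psi|B_a^P|\psi\rangle-2x .$$
The right side has mean at least $\lambda_a-4\beta$. For some $P$, therefore,
$$\|\bar B'_a\|\ge\frac{\lambda_a-4\beta}{\lambda_b+\beta}\ge\frac{\lambda_a}{\lambda_b}-\frac{5\beta}{\lambda_b}.\qquad∎$$

The second use of $P$ improves (1). The part of $A_t^P$ that violates the improved bound has very small mean, and we put it into the penalty.

**Lemma 6.** *Let $[a,b]$ be $(k,\epsilon)$-readable, let $\mathcal T\subseteq[a,b]$ be a nonempty set of times, and let $0<\eta\le1$. Take an integer $q\ge1+\log(4^k|\mathcal T|/\eta)$ and put $\kappa=18q^2/\eta$. Then there are a reader at time $b$ on $k-\log r$ qubits and a penalty with*
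$$z'_a\le(1+2\eta)\epsilon,\qquad A'_t\le\kappa(Z'_t+1/r)\quad(t\in\mathcal T).$$

*Proof.* The new reader is $P^\dagger D_b$, so $A'_t=A_t^P$. Fix $t\in\mathcal T$ and put
$$G=\bar A_t+1/r,\qquad N_i=r^{-1/2}A_t^{1/2}(|i\rangle\otimes\pi_i)G^{-1/2},\qquad N=\sum_iN_i .$$
The $N_i$ are independent and centered, with $\|N_i\|\le1$. Also,
$$\sum_i\mathbb EN_i^\dagger N_i=G^{-1/2}\bar A_tG^{-1/2}\le\mathbb 1,\qquad \sum_iN_iN_i^\dagger=r^{-1}A_t^{1/2}G^{-1}A_t^{1/2}\le\mathbb 1 .$$
Let $\Gamma=N^\dagger N=G^{-1/2}A_t^PG^{-1/2}$. The bound in Appendix A, applied to $H_i=\begin{pmatrix}0&N_i\\N_i^\dagger&0\end{pmatrix}$, gives $\mathbb E\Gamma^q\le(9q^2)^{q-1}\mathbb E\Gamma$.

With $\lambda=18q^2$, we have $\Gamma\le\lambda+\lambda^{1-q}\Gamma^q$. The positive operator $S_t=\lambda^{1-q}G^{1/2}\Gamma^qG^{1/2}$ thus satisfies
$$A_t^P\le\lambda(\bar A_t+1/r)+S_t,\qquad \mathbb ES_t\le2^{1-q}\bar A_t .$$
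Define the penalty
$$W'_t=\eta\bar A_t+4^k\sum_{u\in\mathcal T,\;u\ge t}\bar S_u .$$
By (1), $S_t\le4^k\bar S_t$. Hence $A_t^P\le\kappa(W'_t+1/r)$ for every $P$ and every $t\in\mathcal T$. Finally,
$$\mathbb EZ'_a\le\left(1+\eta+4^k|\mathcal T|2^{1-q}\right)\bar A_a\le(1+2\eta)\bar A_a .$$
Evaluate this on a lowest eigenvector of $\bar A_a$, and choose $P$ no worse than average. ∎

The improved bound survives many bisections, so no further subcode is needed.

**Lemma 7.** *Let $m\ge1$, and let $\mathcal T$ consist of the endpoints of all intervals obtained from $[a,b]$ by at most $m$ bisections. Suppose a $k$-qubit reader and a penalty satisfy $A_t\le\kappa(Z_t+\theta)$ for $t\in\mathcal T$, where $\kappa,\theta,\gamma>0$ and*
$$\gamma\le\frac1{100m^2},\qquad 6m^2\kappa\theta\le\gamma^2,\qquad z_a\le\epsilon\le\gamma\theta .$$
*Then some subinterval, of length $\ell'$, is $(k,\epsilon')$-readable with $\epsilon'/\ell'\le e^{6m\gamma}\epsilon/(b-a)$, and either $\ell'=1$ or $\epsilon'\le(3/4)^m\epsilon$.*

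*Proof.* We apply (9) $m$ times, stopping earlier if the length reaches one. It remains to check that $\|QA_sQ\|\le\gamma^2$ each time.

Put $\alpha_j=(1+j/m)\kappa$ and $\beta_j=3j\kappa$. We claim that before the $j$th bisection, with $[a,b]$ now denoting the current interval,
$$A_t-A_b\le\alpha_j(Z_t+j\theta),\qquad A_t\le\beta_j(Z_t+j\theta)\qquad(t\in\mathcal T\cap[a,b]). \tag{11}$$
This holds for $j=1$. It implies $\|QA_sQ\|\le\beta_j(j+1)\theta\le\gamma^2$, as required.

Passing to the right half changes no operator, so (11) persists. Suppose we pass to the left half. Since $Q$ commutes with $Z_s$, (11) gives $\hat A\le\beta_j(Z_s+j\theta)\le\beta_j(Z_t+j\theta)$ for $t\le s$. Using (3), $A_t-A_s\le A_t-A_b$, and $\alpha_j\le\beta_j$, we obtain
$$A'_t-A'_s\le(\alpha_j+5\gamma\beta_j)(Z_t+j\theta),\qquad A'_t\le\big(\alpha_j+(1+6\gamma)\beta_j\big)(Z_t+j\theta).$$
By (4) and $QZ_s\le\theta$, we have $(1-5\gamma)(Z_t+j\theta)\le Z'_t+(j+1)\theta$. Thus (11) holds for $j+1$, because
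$$(1-5\gamma)\alpha_{j+1}-\alpha_j-5\gamma\beta_j\ge\kappa(1/m-30m\gamma)\ge0,$$
$$(1-5\gamma)\beta_{j+1}-\alpha_j-(1+6\gamma)\beta_j\ge\kappa(1-48m\gamma)\ge0 .\qquad∎$$

At fixed accuracy, $O(k)$ bisections bring the error within reach of Lemma 4, however long the interval is. This is why the loss in the next theorem does not depend on $L$.

**Theorem 3.** *There is a universal constant $c$ with the following property. Suppose a $k$-qubit, $L$-cycle memory for $\mathcal N$ has entanglement fidelity at least $F\in(0,1)$. Let $0<\delta\le1/2$, and let $k'$ be an integer with*
$$1\le k'\le k-c\log\frac{k}{\delta F}.$$
*Then*
$$\epsilon^*(\mathcal N,k')\le\epsilon':=(1+\delta)\left(1-F^{1/L}\right).$$
*If $\epsilon'<1$, then $\mathcal N$ has a $(k',\epsilon')$-repeatable code.*

*Proof.* We may assume $\epsilon'<1$. Put $\eta=\delta/10$, and let $m$ be the least integer with $4^k(3/4)^m\le(\eta/66)^3$. Set
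$$q=\lceil2k+m+2+\log(1/\eta)\rceil,\quad \kappa=\frac{18q^2}{\eta},\quad \gamma=\frac{\eta}{100m^2},\quad \theta=\frac{\gamma^2}{6m^2\kappa},\quad \epsilon_0=\frac{\gamma\theta}2 .$$
Let $r_1$ and $r_2$ be the least powers of two with $5r_1^{-1/3}\le\eta\epsilon_0F/6$ and $r_2\ge1/\theta$. Both are bounded by fixed polynomials in $k/(\delta F)\ge2$. We can therefore choose $c$ so that $\log(2r_1r_2/\eta)\le c\log\frac{k}{\delta F}$, which covers all the qubits discarded below. Write $\mu=\ln(1/F)/L$.

*Step 1: reach a small error.* If $\mu L\le\epsilon_0$, Lemma 1 shows that $[0,L]$ is readable with error $1-F\le\mu L$.

Otherwise, take the reader of Lemma 1, for which $F\le\lambda_0\le\cdots\le\lambda_L\le1$. Halve the interval repeatedly without changing the reader, always keeping a half with $\lambda_a/\lambda_b\ge e^{-\mu(b-a)}$. Stop when the length $\ell$ satisfies $\ell=1$ or $\mu\ell\le\epsilon_0$. At that point $\mu\ell>\epsilon_0/3$, so $1-e^{-\mu\ell}\ge\epsilon_0/6$. By Lemma 5 with $r=r_1$, this interval is readable with error $(1+\eta)(1-e^{-\mu\ell})$. If $\ell=1$, go to Step 4.

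In every remaining case we have an interval of length $\ell$, with $\mu\ell\le\epsilon_0$, that is readable with error $(1+\eta)\mu\ell$.

*Step 2: bisect $m$ times.* The set $\mathcal T$ of Lemma 7 has at most $2^{m+1}$ elements. Lemma 6 with $r=r_2$ gives $A_t\le\kappa(Z_t+\theta)$ on $\mathcal T$, and $z_a\le e^{3\eta}\mu\ell\le\gamma\theta$. Lemma 7 then gives an interval of length $\ell'$ that is readable with some error $\epsilon_2\le e^{4\eta}\mu\ell'$. Either $\ell'=1$ or $\epsilon_2\le(3/4)^m$.

*Step 3: reach one cycle.* If $\ell'>1$, then $(4^k\epsilon_2)^{1/3}\le\eta/66$, so Lemma 4 applies. In either case, an interval of length one is readable with error $e^{5\eta}\mu$. Since $\mu\le\epsilon_0\le\eta$ and $\mu\le e^\mu(1-e^{-\mu})$, this is at most $e^{6\eta}(1-e^{-\mu})$.

*Step 4: extract the code.* We now have an interval of length one that is readable on at least $k-\log(r_1r_2)$ qubits with error $e^{6\eta}(1-F^{1/L})$. Apply Lemma 2(a), and note that $e^{7\eta}\le1+\delta$. ∎

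**Remark 2.** A loss of order $\log(1/F)$ is necessary. The identity channel on $k-j$ qubits stores $k$ qubits forever with fidelity $4^{-j}$. Yet every code for it on more than $k-j$ qubits has error at least $1/2$.

## VI. Considering the Storage Time under Independent Noise

### A. Asymptotic bounds

For any channel $\mathcal N$, rate $R>0$, and fixed $\epsilon\in(0,1)$, define the reliability function and the lifetime exponent by
$$E(R)=\liminf_{n\to\infty}\frac{-\log\epsilon^*(\mathcal N^{\otimes n},\lceil nR\rceil)}n,\qquad E_{\rm mem}(R)=\liminf_{n\to\infty}\frac{\log\big(1+L^*(\mathcal N^{\otimes n},\lceil nR\rceil,\epsilon)\big)}n .$$

**Corollary 1.** *For $0<R'<R$, we have $E(R)\le E_{\rm mem}(R)\le E(R')$. Hence $E_{\rm mem}(R)=E(R)$ wherever $E$ is left-continuous, and so at all but countably many $R>0$.*

*Proof.* Theorem 1 gives $1+L^*\ge\epsilon/\epsilon^*$, which proves the first inequality. For the second, apply Theorem 3 with $F=(1-\epsilon)/2$ and $\delta=1/2$. For all large $n$, independently of $L$, we may take $k'=\lceil nR'\rceil$. Every feasible $L$ then satisfies
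$$L\,\epsilon^*(\mathcal N^{\otimes n},\lceil nR'\rceil)\le\tfrac32\ln(1/F).$$
The two inequalities also show that $E$ is nonincreasing, so it has at most countably many discontinuities. ∎

### B. Finite-blocklength bounds

The dephasing channel $\mathcal Z_p$ applies a phase flip with probability $p$. The depolarizing channel $\mathcal N_p$ applies each nontrivial Pauli operator with probability $p/3$. Fix $0<p<1/2$, and put
$$k_n(u)=n(1-h_2(p))+\sqrt{np(1-p)}\,\log\frac{1-p}{p}\;\Phi^{-1}(u),$$
where $h_2$ is the binary entropy and $\Phi$ is the standard normal distribution function.

Tomamichel, Berta, and Renes [13, Results 1 and 3] proved that, for fixed $u\in(0,1)$, the largest code for $\mathcal Z_p^{\otimes n}$ with error at most $u$ has log-dimension $k_n(u)+O(\log n)$. The same expression is an upper bound for $\mathcal N_p^{\otimes n}$.

**Corollary 2.** *Fix $L\ge1$ and $\epsilon\in(0,1)$. The largest $k$ with $\epsilon_L(\mathcal Z_p^{\otimes n},k)\le\epsilon$ is*
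$$k_n\big(1-(1-\epsilon)^{1/L}\big)+o(\sqrt n).$$
*The same expression is an upper bound for $\mathcal N_p^{\otimes n}$.*

*Proof.* Put $u=1-(1-\epsilon)^{1/L}$, and take $0<u^-<u<u^+<1$. Choose $F<1-\epsilon$ and $\delta$ with $(1+\delta)(1-F^{1/L})\le u^+$. Theorem 3 gives $k-O(\log k)\le k_n(u^+)+O(\log n)$ for both channels.

Conversely, Lemmas 1 and 2(a) turn a dephasing code with error $u^-$ into a repeatable code with error $u$, at a cost of $O(1)$ qubits. Repeating it for $L$ cycles gives error at most $\epsilon$. Now let $u^\pm\to u$. ∎

The storage capacity $\mathfrak Q_n^{(\epsilon,T)}$ of [1] is at most the largest feasible $k/n$. By Remark 1, for a storage time of $L$ cycles, Corollary 2 replaces $\Phi^{-1}(\epsilon)$ in the second-order term of [1, Corollary 6] by $\Phi^{-1}(1-(1-\epsilon)^{1/L})$. This is strictly smaller for every $L\ge2$.

## VII. Comparison between Upper and Lower Bounds at Low Noise

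Let $t^*=t^*(n,k)$ be the largest number of errors that a $2^k$-dimensional subspace of $n$ qubits can correct exactly.

**Corollary 3.** *Fix $n\ge k\ge1$ and $0<\epsilon<10^{-6}4^{-k}$. As $p\to0$,*
$$L^*(\mathcal N_p^{\otimes n},k,\epsilon)=\Theta\big(p^{-(t^*+1)}\big),$$
*with constants depending on $n$, $k$, and $\epsilon$.*

*Proof.* Theorems 1 and 2 give $\epsilon/\epsilon^*-1\le L^*\le2\epsilon/\epsilon^*$. A code correcting $t^*$ errors shows that $\epsilon^*=O(p^{t^*+1})$.

For the other direction, let $\mathcal M$ be the uniform mixture of Pauli errors of weight at most $t^*+1$. For some $c_n>0$ and all $p\le1/2$, the map $\mathcal N_p^{\otimes n}-c_np^{t^*+1}\mathcal M$ is completely positive. Hence $\epsilon^*\ge c_np^{t^*+1}\epsilon^*(\mathcal M,k)$.

If $\epsilon^*(\mathcal M,k)$ were zero, compactness would give a code with $\mathcal D\circ\mathcal M\circ\mathcal E=\mathrm{id}$. Any nonzero Kraus operator $U$ of $\mathcal E$ would then satisfy $U^\dagger\sigma\sigma'U\propto\mathbb 1$ for all Pauli errors $\sigma,\sigma'$ of weight at most $t^*+1$. These are the Knill–Laflamme conditions [14], which contradicts the maximality of $t^*$. ∎

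Rains [15] proved that $t^*\le\lfloor(n+1)/6\rfloor$. The codes $[[5,1,3]]$, $[[11,1,5]]$, and $[[17,1,7]]$ attain this bound [16]. The table compares the resulting power of $1/p$ in the lifetime of one logical qubit with earlier upper bounds. The erasure bound applies because depolarizing noise can be obtained by processing the output of an erasure channel.

| Physical qubits $n$ | Bound from [5] | Complete-erasure bound [6] | Exact power (Corollary 3) |
|---|---|---|---|
| 5 | 10 | 5 | 2 |
| 11 | 22 | 11 | 3 |
| 17 | 34 | 17 | 4 |

## VIII. Conclusion

For finite-dimensional noise that acts independently in each cycle, the optimal lifetime of a quantum memory reduces to a coding problem for one cycle. At fixed fidelity the reduction costs $O(\log k)$ logical qubits, and at sufficiently small error it costs none. Up to these losses, every memory can be replaced by one that dissipates entropy completely, with no covariance or contraction hypothesis on the noise.

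The converse bounds hold for noisy refresh circuits, but the matching memories use an ideal refresh, whose circuit complexity we do not control. We therefore do not determine the gate-counting storage capacity of [1]. Nor do we evaluate the reliability function, which is unknown in general. It remains open whether the $\log k$ term in Theorem 3 is necessary.

## Appendix A: A dimension-free moment bound

Let $H_1,\dots,H_r$ be independent random Hermitian matrices, each taking finitely many values, with $\mathbb EH_i=0$, $\|H_i\|\le1$, and $\sum_i\mathbb EH_i^2\le\mathbb 1$. We show that $H=\sum_iH_i$ satisfies
$$\mathbb EH^{2q}\le(3q)^{2(q-1)}\,\mathbb EH^2\qquad(q\ge1).$$
The proof adapts the creation and annihilation argument for operator Khintchine inequalities [17] to the Efron–Stein decomposition [18].

Give random vectors the inner product $\langle g,f\rangle=\mathbb E\,g^\dagger f$. Let $\mathbb E_i$ average over $H_i$, and put $\mathbb D_i=1-\mathbb E_i$. These are commuting orthogonal projectors. Let $\mathcal F_q$ be the span of the random vectors that depend on at most $q$ of the $H_i$. It is the sum of the joint eigenspaces on which at most $q$ of the $\mathbb D_i$ equal one. Hence, for $f\in\mathcal F_q$,
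$$\sum_i\|\mathbb D_if\|^2\le q\|f\|^2 .$$
Since $\mathbb E_if$ is independent of $H_i$, we also have
$$\sum_i\|H_i\mathbb E_if\|^2=\sum_i\|(\mathbb EH_i^2)^{1/2}\mathbb E_if\|^2\le\sum_i\|(\mathbb EH_i^2)^{1/2}f\|^2\le\|f\|^2 .$$
Because $\mathbb E_iH_i\mathbb E_i=0$,
$$\langle g,H_if\rangle=\langle\mathbb D_ig,H_i\mathbb D_if\rangle+\langle\mathbb D_ig,H_i\mathbb E_if\rangle+\langle H_i\mathbb E_ig,\mathbb D_if\rangle .$$
Summing over $i$ and applying Cauchy–Schwarz gives
$$|\langle g,Hf\rangle|\le(q+2\sqrt q)\|f\|\|g\|\le3q\|f\|\|g\|\qquad(f,g\in\mathcal F_q).$$
For a deterministic vector $\phi$ and $1\le j<q$, take $f=H^j\phi$ and $g=H^{j+1}\phi$. This gives $\|H^{j+1}\phi\|\le3q\|H^j\phi\|$. Therefore $\|H^q\phi\|\le(3q)^{q-1}\|H\phi\|$, which is the claim. ∎
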